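# Reachability in Depth: Sharp Initialization Thresholds for Deep Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An initialization is useful only if the networks one hopes to learn can be reached from it. We determine how far away these networks are for Leaky ReLU networks of fixed width $d$ and depth $L\to\infty$, with Gaussian or orthogonal weights. The answer is governed by explicit exponents $\kappa_1>\dots>\kappa_d$, of which only the first is the Lyapunov exponent. The distance to the nearest bias-free network that reproduces a given shallow network on a $k$-dimensional cone stays bounded if $\kappa_k\ge0$ and has order $\sqrt L$ if $\kappa_k<0$. For fitting a finite dataset, the threshold is $\kappa_1$ if all labels lie on one ray and $\kappa_2$ otherwise. In particular, Lyapunov initialization is at distance of order $\sqrt L$ from every bias-free network that outputs $+1$ and $-1$ on two given inputs. With Gaussian weights and trainable biases, it is exactly the critical scale: a dataset can be fitted by a vanishing change of the parameters if and only if the Lyapunov exponent is nonnegative.

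## 1 Introduction

Initialization schemes are usually derived by following one input through a random network and asking that its norm neither vanish nor explode. Learning asks for more. The network has to send several inputs to prescribed outputs, using weights that training has moved. We ask at which initial scales a bounded move suffices, however deep the network is.

Fix a width $d\ge2$ and a slope $\alpha\in(0,1)$, and let $\phi(x)=\max(x,\alpha x)$ act coordinatewise. A tuple $\theta=(W_1,\dots,W_L)$ of $d\times d$ matrices defines the bias-free network
$$F_\theta(x)=X_L,\qquad X_\ell=\phi(W_\ell X_{\ell-1}),\qquad X_0=x. \tag{1}$$
For random weights, Kogler, Schwarz and Kittle [15] proved that $L^{-1}\log|X_L|$ converges to a Lyapunov exponent $\lambda_1$. They proposed *Lyapunov initialization*, which scales the weights so that $\lambda_1=0$, and found experimentally that it improves learning. Their theorems concern one input at initialization, and leave open which tasks this scale puts within reach.

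**Thresholds.** We measure the Euclidean distance from the initial weights to the set of weights that solve a task. This distance has a sharp phase transition. Below a critical scale it has order $\sqrt L$, like the norm of the whole parameter vector. At and above that scale it stays bounded.

The critical scale depends on the task. For a bias-free network and any dataset with two labels that are not positive multiples of each other, it is the zero of
$$\kappa_2=\frac{\lambda_1^2-\lambda_2\lambda_d}{2\lambda_1-\lambda_2-\lambda_d}<\lambda_1, \tag{2}$$
where $\lambda_1>\dots>\lambda_d$ is the Lyapunov spectrum of the Jacobian.

**Why the smallest exponent appears.** Along a typical orbit, norms grow at rate $\lambda_1$ and angles shrink at rate $\lambda_1-\lambda_2$. Along one exceptional orbit, angles grow at rate $\lambda_1-\lambda_d$ and norms grow only at rate $\lambda_d$. We show that, even after an adversarial change of the weights, every input follows one of these two behaviors at most layers. A network that keeps two inputs apart must divide its depth between them, and (2) is the value of the best division.

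**Outline and Contributions.**

- **Emulation.** We find the threshold $\kappa_k$ for reproducing a given shallow network on a $k$-dimensional cone, for every $1\le k\le d$. (Theorem 3.1)
- **Interpolation.** We find the threshold for fitting a finite dataset with nonzero labels. (Theorem 3.2)
- **A characterization of Lyapunov initialization.** With Gaussian weights and trainable biases, it is the smallest scale at which a vanishing change of the parameters fits the data. (Theorem 3.3)
- **A robust Law of Large Numbers.** We bound growth rates simultaneously for all inputs and all weights within distance $c\sqrt L$ of the initialization. (Theorem 3.4)

Section 4 gives formulas for the critical scales and a consequence for gradient descent. All proofs are in the appendix.

## 2 Related Work

**Initialization and the edge of chaos.** He initialization [12] preserves second moments. Mean-field theory relates criticality to trainability at infinite width [19], and finite-width corrections are computed in [4]. The closest work to ours is [15]. The Lyapunov spectrum of rotation-invariant matrix products goes back to Newman [18], and Haas et al. [10] compute it for networks with independent fixed gates. Lipschitz constants of wide random networks are estimated in [6]. In our problem the width is fixed, and the gates depend on inputs and weights chosen after the initialization has been seen.

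**Solutions near the initialization.** If the width is large in terms of the depth and the sample size, there are interpolating networks near the initialization [1, 7]. Random networks can also be made expressive by tuning only their biases [21] or normalization parameters [9]. For narrow *linear* networks, Shamir [20] and Hu, Xiao and Pennington [14] proved that gradient descent can need exponential time. Corollary 4.2 follows their scheme of bounding the gradient near the initialization. He et al. [13] observed that deep plain networks can represent shallower ones but fail to learn to do so. Theorem 3.1 measures how far away those representations are.

**Random dynamics.** Contraction outside one random point is classical for random circle homeomorphisms [2, 17]. Deducing synchronization from local stability and a controllability property is also an established method [8]. We prove the version needed here on spheres of any dimension. The sign-flip argument in Lemma B.1 is that of Hanin and Nica [11]. Averaging exponents by exchanging directions is an idea of Mañé and Bochi, see [3]. The identities in Appendix E are of the kind used in narrow universal approximation [16] and in coupling layers [5].

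## 3 Thresholds for Leaky ReLU Networks

**Probabilistic Setup and Notation.** The matrices $W_\ell$ are independent with law $\mu$. Either their entries are independent $\mathcal N(0,\sigma^2)$ variables (the *Gaussian case*), or they are Haar distributed on $\sigma\cdot\mathrm O(d)$ (the *orthogonal case*).

We write $\|W\|$ for the operator norm and $s_j(W)$ for the $j$-th largest singular value, and set $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$. The unit sphere is $\mathbb S$, and $\hat x=x/|x|$. A *ray* is a set $\mathbb R_{>0}x$ with $x\neq0$. The notation $O_P$ means bounded in probability as the depth tends to infinity. Constants may depend on $d,\alpha,\sigma$ and the task, but not on $L$.

Let $W\sim\mu$, and let $D$ be an independent diagonal matrix with independent entries uniform on $\{1,\alpha\}$. With $A=DW$, put
$$\lambda_j=\mathbb E\log\operatorname{dist}\big(Ae_j,\operatorname{span}(Ae_1,\dots,Ae_{j-1})\big),\qquad \Lambda_j=\lambda_1+\dots+\lambda_j .$$
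Lemma B.1 shows that $\lambda_1>\dots>\lambda_d$ and that $\lambda_1$ is the Lyapunov exponent of [15]. For $p\in[0,1]$ and $2\le k\le d$, let
$$\rho_1(p)=p\lambda_1+(1-p)\lambda_d,\qquad \rho_k(p)=\frac1{k-1}\sum_{j=1}^{k-1}\big(p\lambda_{j+1}+(1-p)\lambda_j\big).$$
We define the **transmission exponents** by
$$\kappa_k=\max_{p\in[0,1]}\min\{\rho_1(p),\rho_k(p)\},\qquad 1\le k\le d, \tag{3}$$
and denote the maximizer by $p_k$. Thus $\kappa_1=\lambda_1$.

**Emulation and Interpolation.** The first theorem gives each exponent its meaning.

**Theorem 3.1** (Emulation). *Let $K\subset\mathbb R^d$ be a closed convex cone of dimension $k\ge1$ that contains no line. Let $g$ be a bias-free network of width $d$, fixed depth and invertible weights, for instance the identity. Put*
$$R_L=\inf\{\|\theta'-\theta\|: F_{\theta'}=g\text{ on }K\}.$$

1. *If $\kappa_k\ge0$, then $R_L=O_P(1)$. If $\kappa_k>0$, then with probability tending to one only a bounded number of layers need to be changed.*
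2. *If $\kappa_k<0$, then $R_L=O_P(\sqrt L)$, and there are $c,\delta>0$ such that the following holds for large $L$ with probability at least $1-e^{-cL}$. Every $\theta'$ with $\|\theta'-\theta\|\le c\sqrt L$ satisfies $\max_{K\cap\mathbb S}|F_{\theta'}-g|>\delta$.*

Now fix a surjective linear readout $P:\mathbb R^d\to\mathbb R^m$. A *dataset* consists of inputs $x_1,\dots,x_n\in\mathbb R^d$ on distinct rays and labels $y_1,\dots,y_n\in\mathbb R^m\setminus\{0\}$.

**Theorem 3.2** (Interpolation). *Let $d\ge3$ and fix a dataset. Let $\kappa=\kappa_1$ if all labels lie on one ray, and $\kappa=\kappa_2$ otherwise. Put*
$$R_L=\inf\{\|\theta'-\theta\|: PF_{\theta'}(x_i)=y_i\text{ for all }i\}.$$

1. *If $\kappa\ge0$, then $R_L=O_P(1)$. If $\kappa>0$ and the weights are Gaussian, then $R_L\to0$ in probability.*
2. *If $\kappa<0$, then $R_L=O_P(\sqrt L)$, and there are $c,\delta>0$ such that the following holds for large $L$ with probability at least $1-e^{-cL}$. Every $\theta'$ with $\|\theta'-\theta\|\le c\sqrt L$ satisfies $\max_i|PF_{\theta'}(x_i)-y_i|>\delta$.*

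The number of data points is arbitrary, even at width three.

**Trainable Biases.** Consider layers $X_\ell=\phi(W_\ell X_{\ell-1}+b_\ell)$ with biases initialized at zero, as in the experiments of [15]. Let $R_L^{\mathrm b}$ be the Euclidean distance, in all weights and biases, from the initialization to the set of networks that fit the dataset.

**Theorem 3.3** (Lyapunov initialization is critical). *Let $d\ge3$, let the weights be Gaussian, and fix a dataset. If $\lambda_1\ge0$, then $R_L^{\mathrm b}\to0$ in probability. If $\lambda_1<0$, then $1/R_L^{\mathrm b}=O_P(1)$.*

**Robust Law of Large Numbers.** All the lower bounds come from one estimate. Given weights $\theta'=(W'_\ell)$ and an input $x$ with bias-free orbit $(X_\ell)$, write
$$J_{i,j}=D_jW'_j\cdots D_{i+1}W'_{i+1},\qquad D_\ell=\operatorname{diag}\phi'(W'_\ell X_{\ell-1}),$$
where $\phi'(0)$ is any number in $[\alpha,1]$. If $Jx\ne0$, let $\bar J:\mathbb R^d/\mathbb Rx\to\mathbb R^d/\mathbb RJx$ be the map induced by $J$, and put
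$$V_1(J,x)=\frac{|Jx|}{|x|},\qquad V_k(J,x)=\|\wedge^{k-1}\bar J\|^{1/(k-1)}\quad(2\le k\le d).$$
Finally, for nonzero $x,y$, let
$$\Psi(x,y)=|x|^{1/2}\,|y|^{1/2}\,|\hat x-\hat y|^{p_2}.$$

**Theorem 3.4.** *For every $\varepsilon>0$ there is $c>0$ such that, for large $L$ and with probability at least $1-e^{-cL}$, the following hold for all $\theta'$ with $\|\theta'-\theta\|\le c\sqrt L$ and all $x,y\in\mathbb S$ with nonzero outputs.*

1. *$\|J_{i,j}\|\le e^{\lambda_1(j-i)+\varepsilon L}$ for $0\le i\le j\le L$. In particular, $\operatorname{Lip}(F_{\theta'})\le e^{(\lambda_1+\varepsilon)L}$.*
2. *There is $p=p(\theta',x)\in[0,1]$ with $V_k(J_{0,L},x)\le e^{(\rho_k(p)+\varepsilon)L}$ for all $1\le k\le d$.*
3. *$\Psi(F_{\theta'}(x),F_{\theta'}(y))\le e^{(\kappa_2+\varepsilon)L}\,\Psi(x,y)$.*

## 4 Critical Scales

**Formulas for the Exponents.** Let $I(d,\alpha)=\mathbb E\log|\phi(Z)|$ for a standard Gaussian vector $Z\in\mathbb R^d$. This quantity is written as a one-dimensional integral and tabulated in [15].

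**Proposition 4.1.** *We have $\kappa_1>\dots>\kappa_d$. For $k\ge2$,*
$$p_k=\frac{\Lambda_{k-1}-(k-1)\lambda_d}{(k-1)(\lambda_1-\lambda_d)+\lambda_1-\lambda_k}\in(0,1)$$
*and*
$$\kappa_k=\rho_1(p_k)=\rho_k(p_k)=\frac{\Lambda_k-(1-p_k)(\lambda_k-\lambda_d)}k .$$
*In particular, (2) holds, and $\kappa_d=\frac1d\mathbb E\log|\det W|+\frac12\log\alpha$. Moreover, $\lambda_1+\lambda_d$ equals $\log(\alpha\sigma^2)$ in the orthogonal case and $\log(\alpha\sigma^2)+I(1,1)+I(d,1)$ in the Gaussian case.*

The growth of $k$-dimensional volume would suggest the threshold $\Lambda_k/k$. For $1<k<d$ the true exponent is strictly smaller.

Each $\kappa_k$ equals $\log\sigma$ plus a constant, so it vanishes at a unique scale $\sigma_k$, and $\sigma_1<\dots<\sigma_d$. Lyapunov initialization is $\sigma_1$. In the orthogonal case $\sigma_d=\alpha^{-1/2}$ at every width. For $d=3$ and $\alpha=0.1$, Proposition 4.1 and the tables of [15] give the following values.

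| | He / standard scale | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|---|
| Gaussian | 0.812 | 1.423 | 2.418 | 3.394 |
| Orthogonal | 1.407 | 2.050 | 2.737 | 3.162 |

**Sampling.** The lower bounds in Theorems 3.1 and 3.2 fail with exponentially small probability. They therefore hold simultaneously for any subexponential number of candidate initializations. In particular, they apply to the sampled Lyapunov initialization of [15].

**Gradient Descent.** He initialization and standard orthogonal initialization satisfy $\mathbb E|\phi(We_1)|^2=1$. By Jensen's inequality they have $\lambda_1<0$ at every width.

**Corollary 4.2.** *Suppose $\lambda_1<0$ and $0<\varepsilon<|\lambda_1|$. Train (1) on a loss $\sum_{i=1}^n\mathcal L_i(F_\theta(x_i))$ with fixed $C^1$ functions $\mathcal L_i$. There is $c>0$ such that, for large $L$ and with probability at least $1-e^{-cL}$, every iterate $\theta'$ of gradient descent or stochastic gradient descent satisfies $\operatorname{Lip}(F_{\theta'})\le e^{(\lambda_1+\varepsilon)L}$, as long as the sum of the step sizes is at most $e^{(|\lambda_1|-\varepsilon)L}$.*

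## 5 Limitations and Extensions

**Optimization.** The upper bounds show that solutions are close. They do not show that gradient descent finds them, and the solutions may be badly conditioned. The constructions with vanishing distance use rare layers of small norm, so they need very large depth. Those with bounded distance use no rare events.

**Other distributions.** We use invariance of $\mu$ under rotations on both sides. We do not know whether (3) gives the thresholds for other symmetric weight distributions.

## 6 Conclusion

The distance from a deep random Leaky ReLU network to the solutions of a task has a sharp transition in the scale of the weights. With Gaussian weights and trainable biases, the transition occurs exactly at Lyapunov initialization. Without biases there are $d$ critical scales, determined by the full Lyapunov spectrum, and fitting labels of both signs requires the second.

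## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
2. V. A. Antonov. Modeling of processes of cyclic evolution type. Synchronization by a random signal. *Vestnik Leningrad. Univ.*, 1984.
3. J. Bochi, M. Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. *Ann. of Math.* 161, 2005.
4. A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
5. L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. ICLR Workshop, 2015.
6. S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.
7. S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
8. F. Flandoli, B. Gess, M. Scheutzow. Synchronization by noise. *Probab. Theory Related Fields* 168, 2017.
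9. A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.
10. N. Haas, F. Gatine, A. Cosse, Z. Bouraoui. Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment. arXiv:2602.12384.
11. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.
12. K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.
13. K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. CVPR, 2016.
14. W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
15. C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep Leaky ReLU networks. arXiv:2602.10949.
16. L. Li, Y. Duan, G. Ji, Y. Cai. Minimum width of Leaky-ReLU neural networks for uniform universal approximation. ICML, 2023.
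17. D. Malicet. Random walks on $\mathrm{Homeo}(S^1)$. *Comm. Math. Phys.* 356, 2017.
18. C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
19. S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
20. O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
21. E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.

---

## A Organization of the Appendix

Appendix B describes the network and its inverse near one orbit and proves Proposition 4.1. Appendix C shows that two orbits describe all the others. Appendix D proves Theorem 3.4, the lower bounds and Corollary 4.2. Appendix E proves the upper bounds.

We use three standard facts about $W\sim\mu$:

- Its law is invariant under left and right multiplication by $\mathrm O(d)$.
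- All moments of $\log\max(\|W\|,\|W^{-1}\|)$ are finite.
- $\mathbb P(s_d(W)\le\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$.

The last two are trivial in the orthogonal case and are proved for the Gaussian case in [15, Appendix C].

We also use two identities. Since $\phi(-\phi(x))=-\alpha x$, every linear map is a network of depth two:
$$Mx=\phi\big(-\alpha^{-1}\phi(-Mx)\big). \tag{4}$$
With $\Sigma=\operatorname{diag}(1,-1,\dots,-1)$, the map
$$\psi(x)=\alpha^{-1}\Sigma\,\phi(\Sigma\phi(x)) \tag{5}$$
multiplies the first coordinate by $\alpha^{-1}$ if it is positive and by $\alpha$ if it is negative. It fixes the other coordinates.

### A.1 Idea of proofs

Near the orbit of a fixed input the network is linear. It stretches the orbit at rate $\lambda_1$ and the transversal directions at rates $\lambda_2,\dots,\lambda_d$. The inverse network has the same form. So along the orbit that *ends* at a fixed output, the rates are $\lambda_d$ and $\lambda_1,\dots,\lambda_{d-1}$.

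For the upper bounds, we follow the first kind of orbit for $pL$ layers and the second kind for $(1-p)L$ layers, permuting the transversal directions a few times. This produces the rates $\rho_1(p)$ and $\rho_k(p)$.

For the lower bounds, we show that every orbit is close to one of these two at most layers. On a window of fixed length this is stable under small perturbations, and a perturbation of norm $c\sqrt L$ is small on most windows.

## B The Network Near One Orbit

Let $W_1,W_2,\dots$ be independent with law $\mu$. Put
$$f_\ell(x)=\phi(W_\ell x),\quad F_{i,j}=f_j\circ\dots\circ f_{i+1},\quad F_t=F_{0,t},\quad H_t=f_t^{-1}\circ\dots\circ f_1^{-1}.$$
These are positively homogeneous homeomorphisms of $\mathbb R^d$. A hat denotes the induced map of $\mathbb S$. For each $t$, $H_t$ has the law of $F_t^{-1}$.

**Lemma B.1.** *We have $\lambda_1>\dots>\lambda_d$. For each $x\in\mathbb S$ there is almost surely $\delta>0$ such that no pre-activation of any layer vanishes on the ball $B(x,\delta)$. Thus $F_t$ agrees there with a matrix $J_t$. Moreover:*

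1. *$\log s_j(J_t)=\lambda_jt+O_P(\sqrt t)$ for all $j$.*
2. *Almost surely, $\sup_t\|J_t\|/|J_tx|<\infty$ and $\operatorname{diam}\hat F_t(B(x,\delta)\cap\mathbb S)\to0$.*

*The same holds for $H_t$ at every $x\in\mathbb S$ with no zero coordinate, with $-\lambda_{d+1-j}$ in place of $\lambda_j$.*

*Proof.* By rotation invariance, take $x=e_1$.

**Singular values.** Put $Q_0=\mathrm{Id}$, and define recursively
$$Z_\ell=W_\ell Q_{\ell-1},\qquad D_\ell=\operatorname{diag}\phi'(Z_\ell e_1),\qquad D_\ell Z_\ell=Q_\ell T_\ell,$$
with $Q_\ell$ orthogonal and $T_\ell$ upper triangular with positive diagonal. The $Z_\ell$ are independent with law $\mu$, so the $T_\ell$ are i.i.d. The Jacobian of $F_t$ at $e_1$ is $J_t=Q_tU_t$, where $U_t=T_t\cdots T_1$.

If $z_i$ are the rows of $Z_1$, then $T_1^\top T_1=\sum_i(D_1)_{ii}^2\,z_iz_i^\top$. Changing the signs of rows preserves $\mu$. Hence the signs of the numbers $\langle z_i,e_1\rangle$ are independent, uniform, and independent of $(z_iz_i^\top)_i$. So $T_1$ has the law of the triangular factor of $A=DW$.

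The same recursion can be applied to a product $M_t$ of independent copies of $A$. It shows that the processes $(J_t^\top J_t)_t$ and $(M_t^\top M_t)_t$ have the same law. In particular, this law is invariant under orthogonal conjugation.

The process $\log|J_te_1\wedge\dots\wedge J_te_k|$ is a random walk with mean step $\Lambda_k$ and finite variance. By the invariance, this is true for any $k$ coordinate vectors. The norm $\|\wedge^kJ_t\|$ is comparable to the largest of these volumes. This proves (1), and also that $t^{-1}\log s_j(J_t)\to\lambda_j$ almost surely.

**Simplicity.** The columns of $A$ are exchangeable, so
$$\lambda_j=\tfrac12\mathbb E\log\big((T_1)_{j,j+1}^2+(T_1)_{j+1,j+1}^2\big)\ge\lambda_{j+1}.$$
The inequality is strict unless $(T_1)_{j,j+1}=0$ almost surely. In the Gaussian case this is excluded because $A$ has a density.

In the orthogonal case, with positive probability exactly one entry of $D$ is $\alpha$. Then $A^\top A=\sigma^2(\mathrm{Id}-(1-\alpha^2)ww^\top)$ with $w$ uniform on $\mathbb S$. The Schur complement of its leading block of size $j-1$ is $\sigma^2(\mathrm{Id}-c\,w'w'^\top)$, where $c>0$ and $w'=(w_j,\dots,w_d)$. Its off-diagonal entries are almost surely nonzero, so $(T_1)_{j,j+1}\neq0$ with positive probability.

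**A common linear region.** Write
$$U_t=\begin{pmatrix}\nu_t&\nu_tw_t^\top\\0&B_t\end{pmatrix},\qquad \nu_t=|J_te_1|.$$
The ratio $\|B_t\|/\nu_t\le\|\wedge^2J_t\|/\nu_t^2$ almost surely decays exponentially. By Borel–Cantelli, $\|T_t^{\pm1}\|\le e^{o(t)}$. Since
$$|w_t-w_{t-1}|\le\|T_t\|\,\|T_t^{-1}\|\,\|B_{t-1}\|/\nu_{t-1},$$
the vectors $w_t$ are bounded. Hence so is $\|J_t\|/\nu_t$.

Consequently, for small $\delta$ and $|z-e_1|\le\delta$, the direction of $U_tz$ is within $C\delta e^{-ct}$ of $e_1$ for all $t$. Here $C$ is random. The pre-activation of layer $t+1$ is $Z_{t+1}U_tz$, provided that the earlier gates at $z$ and $e_1$ agree.

The positive i.i.d. variables $\min_i|(Z_te_1)_i|/\|Z_t\|$ have integrable logarithm, so they are at least $e^{-o(t)}$. For $\delta$ small enough, induction on $t$ now shows that all pre-activations at $z$ have the same nonzero signs as at $e_1$. This proves the assertion on $B(x,\delta)$, and (2).

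**The inverse.** We have $H_t=\phi\circ G_t\circ\phi^{-1}$, where $G_t$ is the network with weights $W_\ell^{-1}$ and activation $\phi^{-1}$. The first step applies to $G_t$. Its exponents are the growth rates of the singular values of products of independent copies of $D^{-1}W^{-1}$. Up to bounded factors, such a product is the inverse of a product of copies of $DW$. So the exponents are $-\lambda_d>\dots>-\lambda_1$, and the third step applies too. Near the orbit, the outer maps $\phi^{\pm1}$ contribute only diagonal matrices that are bounded and have bounded inverses. ∎

Let $\mathcal C=\{z\in\mathbb R^d:|z_j|\le z_1\text{ for all }j\}$.

**Lemma B.2** (Normal form). *Almost surely there are orthogonal matrices $O_t$, positive diagonal matrices $\Delta_t$, and matrices $N_t$ with $\sup_t\|N_t^{\pm1}\|<\infty$, such that*
$$F_t(N_tz)=O_t\Delta_tz\quad(z\in\mathcal C),\qquad \log(\Delta_t)_{jj}=\lambda_jt+O_P(\sqrt t).$$
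*The same holds for $H_t$, with $-\lambda_{d+1-j}$ in place of $\lambda_j$. In the Gaussian case with $\lambda_1\ge0$, the normal form of $H_t$ satisfies $\liminf_t(\Delta_t)_{dd}=0$ almost surely.*

*Proof.* Apply Lemma B.1 at a point $x$ with no zero coordinate. Choose orthonormal bases beginning with $x$ and $\widehat{J_tx}$ in which
$$J_t=\begin{pmatrix}\nu_t&\nu_tw_t^\top\\0&B_t\end{pmatrix},$$
with $B_t$ diagonal, positive and decreasing. The $w_t$ are bounded by Lemma B.1(2). So for a small $\eta>0$ independent of $t$, the matrix
$$N_t=\begin{pmatrix}1&-\eta w_t^\top\\0&\eta\,\mathrm{Id}\end{pmatrix}$$
maps $\mathcal C$ into the cone over $B(x,\delta)$. We have $J_tN_t=\operatorname{diag}(\nu_t,\eta B_t)=:\Delta_t$. The singular values of $\Delta_t$ and $J_t$ are comparable, and $\nu_t$ is comparable to $s_1(J_t)$. Hence $(\Delta_t)_{jj}$ is comparable to $s_j(J_t)$, uniformly in $t$. Absorb the changes of basis into $N_t$ and $O_t$.

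For the last claim, consider the matrix $U_t$ belonging to $G_t$. Its smallest singular value is at most its last diagonal entry. The logarithm of that entry is a nondegenerate random walk with mean step $-\lambda_1\le0$, so its lower limit is $-\infty$. ∎

*Proof of Proposition 4.1.* Let $k\ge2$. The function $\rho_1$ is strictly increasing, and
$$\rho_k(p)=\frac{\Lambda_{k-1}-p(\lambda_1-\lambda_k)}{k-1}$$
is strictly decreasing. Also $\rho_1(0)<\rho_k(0)$ and $\rho_1(1)>\rho_k(1)$. So the maximum in (3) is attained where the two functions cross, which gives $p_k$. The last formula for $\kappa_k$ follows from
$$\rho_1(p)+(k-1)\rho_k(p)=\Lambda_k-(1-p)(\lambda_k-\lambda_d).$$
Since $p_2<1$ and $\rho_2>\dots>\rho_d$ pointwise, the $\kappa_k$ decrease strictly. The formula for $\kappa_d$ follows from $\Lambda_d=\mathbb E\log|\det DW|$.

Finally, $\lambda_1=\mathbb E\log|DWe_1|$, and $-\lambda_d=\mathbb E\log|D^{-1}W^{-1}e_1|$ by the proof of Lemma B.1. The vectors $W^{\pm1}e_1$ have uniform directions, and $\alpha D^{-1}$ has the law of $D$. Therefore
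$$\lambda_1+\lambda_d=\log\alpha+\mathbb E\log|We_1|-\mathbb E\log|W^{-1}e_1|.$$
In the Gaussian case, $1/|W^{-1}e_1|$ is the distance from the first row of $W$ to the span of the others. It has the law of $\sigma|\mathcal N(0,1)|$. ∎

## C Two Orbits Describe All Orbits

In this section, balls are open balls in $\mathbb S$ for the Euclidean distance. Let $u=(1,\dots,1)/\sqrt d$.

**Lemma C.1.** *For every $\delta>0$, almost surely there is a ball $B$ of radius $\delta$ with $\operatorname{diam}\hat F_t(\mathbb S\setminus B)\to0$.*

*Proof.* Say that a set *collapses* if the diameter of its image under $\hat F_t$ tends to zero.

**Step 1: the complement of a ball of radius $\eta$ collapses with probability $c(\eta)>0$.** By rotation invariance, this probability does not depend on the center of the ball $B$. By Lemma B.1, some ball $B_0$ collapses with probability at least $1/2$. It therefore suffices to find one network with weights in $\sigma\cdot\mathrm O(d)\subset\operatorname{supp}\mu$ that maps $\mathbb S\setminus B$ into $B_0$. By compactness, all nearby networks then do the same.

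By (4), the sphere maps of such networks include $\mathrm O(d)$. They also include $\hat\phi$, its inverse and $\hat\psi$, and they form a group $\mathcal G$. The iterates of $\hat\psi$ converge to $e_1$ uniformly on compact subsets of $\{x_1>0\}$. Hence $\mathcal G$ can map any compact subset of an open hemisphere into any ball.

Let $U\subset\mathbb S$ be a compact neighborhood of the nonnegative unit vectors that lies in an open hemisphere. Choose $\gamma_1,\gamma_2\in\mathcal G$ with $\gamma_1(-U)\subset B$ and $\gamma_2(U)\subset B_0$. The $j$-th iterate of $\phi$ is $x\mapsto x^+-\alpha^jx^-$, and $|x^+|$ is bounded below on $\mathbb S\setminus(-U)$. So $\hat\phi^j$ maps $\mathbb S\setminus(-U)$ into $U$ for large $j$. The map $\gamma_2\hat\phi^j\gamma_1^{-1}$ is as required.

**Step 2: a zero–one argument.** Fix a ball $B$. Whenever $\hat F_t(B)$ contains a ball of radius $\eta$, the conditional probability that $\mathbb S\setminus B$ collapses, given the first $t$ layers, is at least $c(\eta)$. By Lévy's zero–one law, $\mathbb S\setminus B$ almost surely collapses on the event that this happens for infinitely many $t$.

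**Step 3: using the inverse.** Choose finitely many balls $B_j$ of radius $\delta$ such that every set of diameter below $\delta/2$ lies in one of them. Given $\varepsilon>0$, Lemma B.1 provides $\eta>0$ such that $\operatorname{diam}\hat H_t(B(u,\eta))\to0$ with probability at least $1-\varepsilon$.

Since $H_t$ has the law of $F_t^{-1}$, for each large $t$ there is, with probability at least $1-2\varepsilon$, an index $j$ with $\hat F_t(B_j)\supset B(u,\eta)$. By Fatou's lemma, with probability at least $1-2\varepsilon$ this happens for infinitely many $t$, and then infinitely often with the same $j$. Apply Step 2 and let $\varepsilon\to0$. ∎

For a window of $T$ layers, define the *attracting* and *repelling* orbits
$$a_\ell=\hat F_{0,\ell}(u),\qquad r_\ell=\hat F_{\ell,T}^{-1}(u),\qquad 0\le\ell\le T.$$
The point $a_\ell$ depends on the layers up to $\ell$, and $r_\ell$ on those after $\ell$. For $\ell<T$, $r_\ell$ is uniform on $\mathbb S$, because the last map applied in its definition is $W_{\ell+1}^{-1}$.

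**Lemma C.2.** *Let $M_T(\delta)$ be the maximum, over $x\in\mathbb S$, of the number of $\ell<T$ for which $\hat F_\ell(x)$ is at distance more than $\delta$ from both $a_\ell$ and $r_\ell$. Then $\mathbb EM_T(\delta)/T\to0$ for every $\delta>0$.*

*Proof.* Fix $t_0$. Call $\ell$ *contracting* if some ball $B$ of radius $\delta/2$ satisfies $\operatorname{diam}\hat F_{\ell,\ell'}(\mathbb S\setminus B)\le\delta$ for all $\ell'\ge\ell+t_0$. By Lemma C.1, this fails with a probability $\varepsilon(t_0)$ that is independent of $\ell$ and tends to zero as $t_0\to\infty$.

Suppose three orbits are pairwise more than $\delta$ apart at a contracting time $\ell$. At most one of them is in $B$, so two of them are within $\delta$ at all times from $\ell+t_0$ on. Thus any three orbits are pairwise more than $\delta$ apart at no more than $t_0$ contracting times. It follows that
$$M_T(\delta)\le t_0+\#\{\ell<T\text{ not contracting}\}+\#\{\ell<T:|a_\ell-r_\ell|\le\delta\}.$$
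Take expectations, and let $T\to\infty$ and then $t_0\to\infty$. This bounds $\limsup_T\mathbb EM_T(\delta)/T$ by the normalized volume of a ball of radius $\delta$. Since $M_T(\delta)\le M_T(\delta')$ for every $\delta'<\delta$, the limit is zero. ∎

## D Proof of the Robust Law of Large Numbers and the Lower Bounds

### D.1 Proof of Theorem 3.4

Fix $\varepsilon,\tau\in(0,1)$. We choose in turn a block length $t$, a radius $\delta$, a window length $T\in t\mathbb N$, and the constant $c$. Write $\beta=p_2$. By Proposition 4.1,
$$\beta=\frac{\lambda_1-\lambda_d}{2\lambda_1-\lambda_2-\lambda_d}\ge\frac12,\qquad (1-\beta)\lambda_1+\beta\lambda_2=(1-\beta)\lambda_d+\beta\lambda_1=\kappa_2\ge\frac{\lambda_1+\lambda_d}2. \tag{6}$$

**Step 1: blocks.** Cut a window of $T$ layers into blocks of $t$ layers. Call the block $F_{\ell,\ell+t}$ *regular* if, after any change of its weights by at most $\delta$, the resulting map $F'$ and its Jacobians $J$ satisfy the following.

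(a) If $x\in\mathbb S$ is within $2\delta$ of $a_\ell$, put $p=1$. If it is within $2\delta$ of $r_\ell$, put $p=0$. In either case,
$$\|J\|\le e^{(\lambda_1+\varepsilon)t},\qquad V_k(J,x)\le e^{(\rho_k(p)+\varepsilon)t}\quad(1\le k\le d).$$

(b) If $x,y\in\mathbb S$ are both within $2\delta$ of $\{a_\ell,r_\ell\}$, then $\Psi(F'x,F'y)\le e^{(\kappa_2+\varepsilon)t}\Psi(x,y)$.

We claim that $t$ and $\delta$ can be chosen so that each block is regular with probability at least $1-\tau$, for all $\ell$ and $T$.

The points $a_\ell$ and $r_{\ell+t}$ are independent of the block. Apply Lemma B.1 to the block at $a_\ell$ and to its inverse at $r_{\ell+t}$. The Jacobians $J^+$ at $a_\ell$ and $J^-$ at $r_\ell$ satisfy, with errors $O_P(\sqrt t)$,
$$\log s_j(J^\pm)\approx\lambda_jt,\qquad \log|J^+a_\ell|\approx\lambda_1t,\qquad \log|J^-r_\ell|\approx\lambda_dt .$$
For $k\ge2$ we use
$$\|\wedge^{k-1}\bar J^+\|\le\frac{\|\wedge^kJ^+\|}{|J^+a_\ell|},\qquad \|\wedge^{k-1}\bar J^-\|\le\|\wedge^{k-1}J^-\|.$$
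The right sides have rates $\Lambda_k-\lambda_1=(k-1)\rho_k(1)$ and $\Lambda_{k-1}=(k-1)\rho_k(0)$. So for large $t$, with probability at least $1-\tau/2$, the bounds in (a) hold at $a_\ell$ and $r_\ell$ for the unperturbed block with $\varepsilon/4$ in place of $\varepsilon$, and also $|a_\ell-r_\ell|\ge4e^{-\varepsilon t/2}$. Fix such a $t$.

No pre-activation vanishes along these two orbits. Near either point, and for nearby weights, $F'$ is therefore linear, with a matrix that depends continuously on the weights. So (a) holds with $\varepsilon/2$ once $\delta$ is small.

The derivative of $\hat F'$ at $x$ has norm $V_2/V_1$. For $x,y$ near the same point, the ratio $\Psi(F'x,F'y)/\Psi(x,y)$ is thus at most $V_1^{1-\beta}V_2^\beta+o(1)$ as $\delta\to0$, with $V_1,V_2$ evaluated at that point. By (6), this gives (b) for such pairs.

If $x$ is near $a_\ell$, $y$ is near $r_\ell$, and $8\delta\le|a_\ell-r_\ell|$, then $|x-y|\ge2e^{-\varepsilon t/2}$. The ratio is then at most
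$$e^{((\lambda_1+\lambda_d)/2+\varepsilon/2)t}\,\big(2/|x-y|\big)^\beta\le e^{(\kappa_2+\varepsilon)t}.$$

These choices are uniform in $\ell$ and $T$. Indeed, the law of the block as seen from $a_\ell$ is fixed, by rotation invariance, and $r_{\ell+t}$ is either $u$ or an independent uniform point. The admissible radii are therefore positive random variables with finitely many possible laws. A small deterministic $\delta$ proves the claim.

**Step 2: windows.** By Lemma C.2, choose $T\in t\mathbb N$ with $\mathbb EM_T(\delta)\le\tau T/t$. Call the window *stable* if every change of its weights by at most $\delta_0$ keeps them invertible and moves each map $\hat F_\ell$, $\ell\le T$, by at most $\delta$ in the supremum norm. By continuity, there is $\delta_0\in(0,\delta)$ for which the window is stable with probability at least $1-\tau$.

For a stable window put
$$Y=\min\big\{T,\ t\,M_T(\delta)+t\,\#\{\text{irregular blocks}\}\big\},$$
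and otherwise put $Y=T$. Then $0\le Y\le T$ and $\mathbb EY\le3\tau T$.

Call a block *good* for an orbit of the perturbed network if it is regular and the direction of the orbit enters it within $2\delta$ of $\{a_\ell,r_\ell\}$. Suppose the window is perturbed by at most $\delta_0$. Compare any perturbed orbit with the unperturbed orbit that enters the window at the same point. This shows that at most $Y$ layers of the window lie outside good blocks. The variable $Y$ depends on neither the orbit nor the perturbation.

**Step 3: the whole network.** Cut the $L$ layers into independent windows and fewer than $T$ remaining layers. By Hoeffding's inequality and a $\chi^2$ tail bound, with probability at least $1-e^{-c'L}$ the variables $Y$ sum to at most $4\tau L$ and $\|\theta\|\le2\sigma d\sqrt L$. We work on this event.

If $\|\theta'-\theta\|\le c\sqrt L$, at most $c^2L/\delta_0^2$ windows are perturbed by more than $\delta_0$. Choose $c\le\min(c',1)$ so small that these windows contain at most $\tau L$ layers. For large $L$, every nonvanishing orbit then has at most $6\tau L$ layers outside good blocks.

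For (3), use the blocks that are good for both orbits. For (1), use the good blocks contained in $(i,j]$. In every case the set $\mathcal B$ of remaining layers has size at most $12\tau L$.

The quantities $\|J\|$ and $V_k$, and the growth factor of $\Psi$, are submultiplicative along orbits. One layer contributes at most $2\|W'_\ell\|$ to each. This is clear for $\|J\|$ and $V_k$. For $\Psi$, let $x,y$ be unit vectors with images $X,X'$, and put $h=\max(|X|,|X'|)\le\|W'_\ell\|$. Since $|\hat X-\hat X'|\le2|X-X'|/h$,
$$\Psi(X,X')\le h^{1-\beta}\big(2\|W'_\ell\|\,|x-y|\big)^\beta\le2\|W'_\ell\|\,\Psi(x,y).$$
By Cauchy–Schwarz,
$$\sum_{\ell\in\mathcal B}\log(2\|W'_\ell\|)\le2\sqrt{|\mathcal B|}\,\|\theta'\|\le C\sqrt\tau\,L,$$
where $C$ does not depend on $\tau$.

Multiply this contribution by the bounds (a) and (b) for the good blocks. In (2), take for $p$ the proportion of good blocks entered near the attracting orbit. We obtain the three assertions with $\varepsilon+C'\sqrt\tau$ in place of $\varepsilon$, where $C'$ depends only on $d,\alpha,\sigma$. This suffices, because $\varepsilon$ and $\tau$ were arbitrary.

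The Lipschitz bound follows because, on each of its linear pieces, $F_{\theta'}$ is either zero or equal to $J_{0,L}$ at some input with nonzero output. ∎

### D.2 Lower bounds

*Proof of the lower bound in Theorem 3.1.* For $k=1$, apply Theorem 3.4(1). Let $k\ge2$. Choose a closed $k$-dimensional ball $B\subset K\setminus\{0\}$ on which $g$ agrees with an invertible matrix. Let $\pi$ be the orthogonal projection onto the span of $g(B)$.

Suppose $|F_{\theta'}-g|\le\delta$ on $K\cap\mathbb S$, with $\delta$ small in terms of $g$ and $B$. Then $|F_{\theta'}|$ is bounded above and below on $B$. By Brouwer's fixed point theorem, $\pi F_{\theta'}(B)$ contains a fixed $k$-dimensional ball. Since $F_{\theta'}$ is piecewise linear, its Jacobian $J$ at some $x\in B$ multiplies $k$-volume on $\operatorname{span}K$ by at least a fixed $c_0>0$.

That factor is at most $V_1(J,x)V_k(J,x)^{k-1}$, and $V_1$ is bounded above and below. So both $V_1$ and $V_k$ are bounded below, independently of $L$. But within distance $c\sqrt L$ of $\theta$, Theorem 3.4(2) gives
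$$\min(V_1,V_k)\le e^{(\kappa_k+\varepsilon)L}.$$
For $\varepsilon=|\kappa_k|/2$ and large $L$, this is a contradiction. ∎

*Proof of the lower bound in Theorem 3.2.* If the labels lie on one ray, apply Theorem 3.4(1). Otherwise, say $y_1$ and $y_2$ lie on different rays. Put $X=F_{\theta'}(x_1)$ and $X'=F_{\theta'}(x_2)$, and suppose that $PX$ and $PX'$ are within $\delta$ of their labels.

For small $\delta$, each of $PX$ and $PX'$ is at distance at least a fixed $c_0>0$ from the ray of the other. Hence
$$|X|\,|\hat X-\hat X'|=\Big|X-\frac{|X|}{|X'|}X'\Big|\ge\frac{c_0}{\|P\|},$$
and likewise with $X$ and $X'$ exchanged. Since $|\hat X-\hat X'|\le2$, we get $\Psi(X,X')\ge c_0/(2\|P\|)$. This contradicts Theorem 3.4(3) with $\varepsilon=|\kappa_2|/2$. ∎

*Proof of Theorem 3.3 for $\lambda_1<0$.* Index the layers from the output backwards, so that all depths share one probability space. Let $\Theta_t$ be the largest Lipschitz constant of the bias-free network formed by the last $t$ layers, over perturbations of norm at most $1$, with $\Theta_0=1$. By Theorem 3.4(1) and Borel–Cantelli, $\Theta_t\le e^{\lambda_1t/2}$ for all large $t$. So $\Theta=\sum_{t\ge0}\Theta_t$ is almost surely finite.

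Consider a perturbation of weights and biases of norm $R\le1$. Removing the biases one at a time, starting from the last layer, gives
$$|X_L|\le\Theta_L|x_1|+\sum_{\ell=1}^L\Theta_{L-\ell}|b_\ell|\le o(1)+\Theta R$$
at the input $x_1$. Fitting the data requires $|X_L|\ge|y_1|/\|P\|$. Hence $\liminf_LR_L^{\mathrm b}>0$ almost surely on this space. ∎

*Proof of Corollary 4.2.* Apply Theorem 3.4 with $\varepsilon/5$. Outside an event of exponentially small probability, we also have $s_d(W_\ell)>e^{-\varepsilon L/5}$ for all $\ell$. In the ball of radius $e^{-\varepsilon L/5}$ about $\theta$, all weights are then invertible, the outputs are bounded, and the asserted Lipschitz bound holds.

In this ball, the gradient of the $i$-th term with respect to $W_\ell$ has norm at most
$$C\|J_{\ell,L}\|\,\|J_{0,\ell-1}\|\le C'e^{(\lambda_1+2\varepsilon/5)L}.$$
The iterates thus move by at most $C''\sqrt L\,e^{-3\varepsilon L/5}$ in total. By induction they stay in the ball. ∎

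## E Proof of the Upper Bounds

We repeatedly use homogeneity: multiplying one weight matrix of a bias-free network by $c>0$ multiplies the network by $c$.

### E.1 Transmitting a cone

Let $\mathcal C_k=\mathcal C\cap(\mathbb R^k\times\{0\})$.

**Proposition E.1.** *Let $1\le k\le d$. One can replace at most $4k$ matrices of $\theta$ by matrices of norm at most $\alpha^{-1}$ so that the resulting network equals $z\mapsto\Gamma z$ on $\mathcal C_k$, where $\Gamma>0$ and*
$$\log\Gamma\ge\kappa_kL-O_P(\sqrt L).$$

*Proof.* Let $k\ge2$, and put
$$t=\frac{p_kL}{k-1},\qquad t'=\frac{(1-p_k)L}{k-1},$$
$$E=\operatorname{diag}(e^{\lambda_1t},\dots,e^{\lambda_dt}),\qquad E'=\operatorname{diag}(e^{\lambda_dt'},e^{\lambda_1t'},\dots,e^{\lambda_{d-1}t'}).$$
Divide the network into $k-1$ segments of length $t+O(1)$, followed by $k-1$ segments of length $t'+O(1)$. Leave two free layers before each segment and after the last one. By (4), each free pair can be replaced by any linear map. Call a matrix *moderate* if its norm is at most $e^{O_P(\sqrt L)}$.

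For a segment $F$ of the first kind, Lemma B.2 gives $F(Nz)=O\Delta z$ on $\mathcal C$. So
$$(E\Delta^{-1}O^\top)\circ F\circ N=E\quad\text{on }\mathcal C, \tag{7}$$
and both outer matrices are moderate.

For a segment $F$ of the second kind, Lemma B.2 gives $F^{-1}(Nz)=O\Delta z$ on $\mathcal C$. Reverse the order of the coordinates $2,\dots,d$, which preserves $\mathcal C$. Then $\Delta E'$ is moderate, and
$$N^{-1}\circ F\circ(O\Delta E')=E'\quad\text{on }(E')^{-1}\mathcal C. \tag{8}$$

Let $\Pi$ permute the coordinates $2,\dots,k$ cyclically. Compose the left sides of (7) and (8) for all segments, inserting $\Pi$ after each. The corresponding product of the right sides is
$$(\Pi E')^{k-1}(\Pi E)^{k-1}.$$
It multiplies the first coordinate by $e^{\rho_1(p_k)L}$ and the coordinates $2,\dots,k$ by $e^{\rho_k(p_k)L}$. So it equals $e^{\kappa_kL}\,\mathrm{Id}$ on $\mathbb R^k\times\{0\}$.

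We check that, for $z\in\mathcal C_k$, each identity is used within its domain. For (7), this holds because $\Pi E$ maps $\mathcal C$ into itself. The input to the $j$-th last use of (8) is $(\Pi E')^{-j}(e^{\kappa_kL}z)$. It lies in $(E')^{-1}\mathcal C$, because $\Pi^{-1}$ and $(E')^{-1}$ map $\mathcal C$ into itself.

Merge adjacent linear maps into the free pairs and divide each by its norm. There are $2k-1$ of them, all moderate, so this lowers the logarithm of the gain by at most $O_P(\sqrt L)$. For $k=1$, use one segment of the first kind with $t=L$. ∎

*Proof of the upper bounds in Theorem 3.1.* Since $K$ is closed, convex and contains no line, some invertible matrix $M$ maps it into $\mathcal C_k$. Use the first two layers for $M$, a bounded number of final layers for $g\circ M^{-1}$, and Proposition E.1 in between. At a cost of $O_P(1)$, the network equals $\Gamma g$ on $K$.

If $\Gamma\ge1$, divide one of the new matrices by $\Gamma$. For $\kappa_k>0$ this case has probability tending to one. If $\Gamma<1$ and $\kappa_k\ge0$, multiply all matrices by $\Gamma^{-1/L}=1+O_P(L^{-1/2})$. Since $\|\theta\|=O_P(\sqrt L)$, this costs $O_P(1)$.

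If $\kappa_k<0$, first replace $\theta$ by $e^{-\kappa_k}\theta$, at a cost of $O_P(\sqrt L)$. This is an initialization at the critical scale, so the previous case applies. ∎

### E.2 Finite datasets

**Lemma E.2.** *Let $d\ge3$. There is an even number $q=q(n,d)$ such that, for any $x_1,\dots,x_n$ on distinct rays and any $z_1,\dots,z_n\in\mathbb R^d\setminus\{0\}$, some bias-free network of width $d$ and depth $q$ maps $x_i$ to $z_i$ for all $i$.*

*Proof.* All networks below have even depth, and by (4) can be padded to any larger even depth. We write $x^{(j)}$ for the coordinates of $x$.

We have $\psi^{-1}(x)=-\psi(-x)$. Conjugate the shear $x\mapsto x+cx^{(1)}e_2$ by $\psi$, and compose with another linear shear. This gives $x\mapsto x+c'(x^{(1)})^+e_2$ for any $c'$. By linear conjugation, every *hinge*
$$x\mapsto x+\langle v,x\rangle^+w,\qquad\langle v,w\rangle=0,$$
is a network of bounded depth. The inverse of a hinge is a hinge.

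Suppose the projections of $n$ points to some coordinate plane are nonzero and pairwise linearly independent. Then at most $3n$ hinges set any other coordinate to prescribed values at these points and leave the remaining coordinates unchanged. To see this, take linear coordinates $(s,t)$ on the plane in which one of the points is $(1,0)$. For small $\eta>0$, the function
$$(t+\eta s)^+-2t^++(t-\eta s)^+$$
is nonzero at that point and vanishes at the others.

Assume first that the $z_i$ lie on distinct rays. One hinge, with generic $v$ and small $w\neq0$, makes the $x_i$ pairwise linearly independent. A generic linear map then makes all their coordinates nonzero and their projections to the plane $(1,2)$ pairwise independent. These maps are invertible, so we may assume that the $z_i$ have the same two properties.

Choose numbers $c_i$ such that the vectors $(x_i^{(1)},c_i)$ are pairwise independent, and so are the vectors $(z_i^{(2)},c_i)$. Then:

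1. Use the plane $(1,2)$ to set the third coordinates to $c_i$.
2. Use the plane $(1,3)$ to set the second coordinates to $z_i^{(2)}$.
3. Use the plane $(2,3)$ to set the first coordinates to $z_i^{(1)}$.
4. Use the plane $(1,2)$ to set all remaining coordinates.

In general, write $z_i=t_i\zeta_{j(i)}$ with $t_i>0$ and the $\zeta_j$ on distinct rays. By the first case, map $x_i$ to $t_i(1,j(i),i,0,\dots,0)$. Set the third coordinate to zero by a linear map. Then map $(1,j,0,\dots,0)$ to $\zeta_j$, again by the first case. ∎

*Proof of the upper bounds in Theorem 3.2.* Let $\tilde y_i$ be the images of the labels under a linear right inverse of $P$. If the labels lie on one ray, put $k=1$ and $z_i=|\tilde y_i|e_1$. Otherwise put $k=2$ and $z_i=e_1+(i/n)e_2$. In both cases $z_i\in\mathcal C_k$.

Use the first $q$ layers to map $x_i$ to $z_i$, and the last $q$ layers to map $z_i$ to $\tilde y_i$. For $k=1$ the latter map is linear. Apply Proposition E.1 in between, and remove the factor $\Gamma$ as in the proof of Theorem 3.1. This gives the bounds $O_P(1)$ and $O_P(\sqrt L)$.

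Now let the weights be Gaussian and $\kappa>0$. Fix $\eta>0$. Call $q+2$ consecutive layers a *slot* if each of their matrices has Frobenius norm at most $\eta$. This has positive probability.

The construction modifies at most three groups of consecutive layers. With probability as close to one as we like, there is a slot within a bounded distance of each group, and we move the groups into these slots. The proof of Proposition E.1 allows bounded changes in the lengths of the segments. By a union bound, its estimate holds for all the finitely many possible positions at once.

The layers before the first slot and after the last slot form homogeneous homeomorphisms $G_1$ and $G_2$. We use $G_1(x_i)$ and $G_2^{-1}(\tilde y_i)$ in place of $x_i$ and $\tilde y_i$. Their laws do not depend on $L$, so the weights supplied by Lemma E.2 are $O_P(1)$.

Scale each inserted matrix down to Frobenius norm at most $\eta$. Since $\Gamma\to\infty$ in probability, the remaining gain exceeds one with probability tending to one, and can be removed by shrinking one of these matrices. The total cost is at most $2\eta\sqrt{3(q+2)}$, and $\eta$ was arbitrary. ∎

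### E.3 Trainable biases: proof of Theorem 3.3 for $\lambda_1\ge0$

Fix $\eta,\varepsilon>0$, and define slots and the vectors $\tilde y_i$ as above. Say that a map *fits* if it is computed by $q+2$ layers whose weights and biases each have Frobenius or Euclidean norm at most $\eta$. Identity (4) and homogeneity give two facts.

- There is $c_0>0$ such that $x\mapsto Mx+b$ fits whenever $\|M\|,|b|\le c_0$.
- If $h$ is a bias-free network of depth $q$, then $c\,h\circ M$ fits for all $c>0$ that are small in terms of $h$ and an upper bound for $\|M\|$.

We modify four slots $S_1,\dots,S_4$, in this order of depth, and add small biases between $S_1$ and $S_2$. The index $i$ of a data point is first encoded as a length, which is then amplified. A small bias, amplified along a repelling orbit, converts that length into a direction.

**Step 1: crossing most of the network.** Consider $t$ fresh layers. Put $Y_0=e_1$, $Y_\ell=W_\ell Y_{\ell-1}$, and $\mathbf 1=(1,\dots,1)$. The process $\log|Y_\ell|$ is a random walk with mean step $\mathbb E\log|We_1|>\lambda_1\ge0$.

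For $c>0$, the points $c(iY_\ell+n|Y_\ell|\mathbf 1)$, $1\le i\le n$, have nonnegative coordinates. They therefore form $n$ orbits of the network with biases
$$b_\ell=cn\big(|Y_\ell|\mathbf 1-|Y_{\ell-1}|W_\ell\mathbf 1\big).$$
Take $c=c_1/|Y_t|$. Then
$$\sum_{\ell\le t}|b_\ell|\le2c_1n\sqrt d\sum_{\ell\le t}\frac{\|W_\ell\|\,|Y_{\ell-1}|}{|Y_t|}.$$
The pairs $(\|W_\ell\|,|Y_\ell|/|Y_{\ell-1}|)$ are i.i.d. After their order is reversed, the last sum becomes a partial sum of a series that converges almost surely, because the drift is positive. So there is a constant $0<c_1\le1/(n\sqrt d)$ such that, for every $t$, the biases have total norm at most $\eta$ with probability at least $1-\varepsilon$.

The outputs are $c_1(i\hat Y_t+n\mathbf 1)$. Put $c_2=c_0c_1$. For any unit vector $x_*$, an affine map that fits sends these outputs to $c_2\,i\,x_*$.

**Step 2: choosing $S_4$ and $S_3$.** Reveal the layers from the output backwards, regarding them as an infinite sequence. Let $S_4$ be the first slot found, and let $G$ be the network formed by the layers after it. Let $G_t'$ be the network formed by the $t$ layers immediately before $S_4$. Call $t$ *usable* if there are vectors $v,w$ with $|w|\le c_0$, and a map $f$ that fits, such that
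$$G\circ f\circ G'_t(iv+w)=\tilde y_i\qquad(1\le i\le n). \tag{9}$$
This event depends only on the layers revealed so far.

Almost surely, infinitely many $t$ are usable. Indeed, the process $((G'_t)^{-1})_t$ has the law of $(H_t)_t$, so Lemma B.2 gives $G'_t(O_t\Delta_tz)=N_tz$ on $\mathcal C$. The points $z_i=ie_1+e_d$ lie in $\mathcal C$ and on distinct rays. By Lemma E.2, choose $h$ with $h(z_i)=G^{-1}(\tilde y_i)$. Since $\sup_t\|N_t^{-1}\|<\infty$, there is $\xi>0$ such that $f=\xi^{-1}h\circ N_t^{-1}$ fits for all $t$. Then (9) holds with
$$v=\xi(\Delta_t)_{11}O_te_1,\qquad w=\xi(\Delta_t)_{dd}O_te_d.$$
By the last assertion of Lemma B.2, $|w|\le c_0$ infinitely often.

At each usable time, the next $q+2$ layers revealed form a slot with a fixed positive probability. So this almost surely happens at some usable time. Let $S_3$ be the first such slot, and fix $v,w,f$ as in (9), depending only on the revealed layers.

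**Step 3: choosing $S_2$.** Continue backwards. Let $G''_t$ be formed by the $t$ layers immediately before $S_3$, and put $m_t=\max_{\mathbb S}|G''_t|$.

Each layer is bi-Lipschitz, so $\{\limsup_tm_t=\infty\}$ is a tail event. The variable $\log|G''_t(e_1)|$ has the law of a sum of $t$ nondegenerate i.i.d. terms with mean $\lambda_1\ge0$ and finite variance. By the central limit theorem and Fatou's lemma, the event has probability at least $1/2$. So it has probability one.

As in Step 2, there is almost surely a first $t$ such that $m_t\ge|v|/(c_0c_2)$ and the preceding layers form a slot. Call that slot $S_2$, and let $x_*\in\mathbb S$ attain $m_t$. Some linear map $M$ of norm at most $c_0$ sends $c_2G''_t(x_*)$ to $v$. Put $x\mapsto Mx+w$ in $S_3$ and $f$ in $S_4$. By (9), the part of the network after $S_2$ now sends $c_2\,i\,x_*$ to $\tilde y_i$.

**Step 4: assembling the network.** Let $S_1$ be the first slot counted from the input. The forward and backward searches stop after almost surely finitely many layers. With probability tending to one they do not meet. Conditionally on both searches, the $t=L-O_P(1)$ layers between $S_1$ and $S_2$ are independent with law $\mu$. Apply Step 1 to them.

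The data arrive at $S_1$ on distinct rays. By Lemma E.2, a network of depth $q$ sends them to $ie_1+n\mathbf 1$. Since $c=c_1/|Y_t|\to0$ in probability, $c$ times this network fits with probability tending to one. Put it in $S_1$, and put the affine map from the end of Step 1 in $S_2$.

With probability at least $1-\varepsilon-o(1)$, the resulting network maps each $x_i$ to $\tilde y_i$ and lies within $12(q+2)\eta+\eta$ of the initialization. The number $q$ does not depend on $\eta$, and $\eta$ and $\varepsilon$ were arbitrary. Hence $R_L^{\mathrm b}\to0$ in probability. ∎
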